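# A Short Proof of Strong Convergence for Two Projection Algorithms Based on Products of Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sabach's theorem on two Bregman projection algorithms for finitely many maximal monotone mappings with a common zero in a reflexive Banach space. The Bregman distance is generated by a real-valued convex function which is uniformly Fréchet differentiable and totally convex on bounded sets. If the errors tend to zero and the resolvent parameters stay away from zero, both algorithms converge strongly to the Bregman projection of the starting point onto the set of common zeroes.

The proof rests on the fact that a difference of two Bregman distances is affine. It needs no a priori bound on the resolvent iterates, and this removes the original hypothesis on the conjugate function.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25.

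*Key words and phrases.* Bregman projection, maximal monotone mapping, product of resolvents, reflexive Banach space, strong convergence.

## 1. Introduction

Let $X$ be a real reflexive Banach space and let $A_1,\dots,A_N:X\to2^{X^*}$ be maximal monotone. We consider the problem of finding $x\in X$ such that

$$0^*\in A_ix,\qquad i=1,\dots,N.\tag{1.1}$$

Convex minimization and convex feasibility problems are special cases.

For one mapping in a Hilbert space, the classical method is the proximal point algorithm of Martinet [12] and Rockafellar [18], whose convergence may be only weak [10]. Solodov and Svaiter [21] and Bauschke and Combettes [4] obtained strong convergence by projecting the starting point onto outer approximations of the solution set, a device due to Haugazeau [11]. In reflexive spaces one replaces the squared norm by the Bregman distance $D_f$ of a convex function $f$ (see [2, 5, 15]).

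Sabach [19] introduced two algorithms of this kind for (1.1). Each applies a product of $N$ resolvents to a perturbed iterate $x_n+e_n$, and uses the resulting point $y_n$ to construct a half-space containing all solutions. His main result [19, Theorem 3.1] establishes their strong convergence when (1.1) is solvable, $e_n\to0$, the resolvent parameters stay away from zero, and $f$ and its conjugate $f^*$ satisfy certain conditions on bounded sets.

General results on Haugazeau's method reduce convergence to showing that weak cluster points are solutions (see [5, 8] and [9, Proposition 2.5]). For products of resolvents this is the main part of the work. The proof in [19] first bounds $y_n$ and all partial products, using a hypothesis on $\nabla f^*$. It then shows that $y_n-x_n\to0$, returns to Bregman distances through the uniform continuity of $f$ and $\nabla f$, and finally separates the factors. Composition theorems for strongly nonexpansive operators [1, 13, 14] address the last of these steps. The preliminary bound also appears in later work on related schemes (see, for example, the proof of [3, Lemma 3.5] and condition (G5) of [23]).

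We replace the first three steps by one inequality, Proposition 2.2, which says nothing about the size or position of $y_n$ and needs no information about them. The same inequality then shows that a weak cluster point solves (1.1). As a result, the proof uses no conjugate function, no uniform continuity theorem and no theory of Bregman nonexpansive operators. Besides elementary functional analysis, we quote only classical theorems of Rockafellar, and only to see that resolvents are defined everywhere.

The remaining ingredients are known, and we include their proofs. The estimates for the projection steps follow Haugazeau's method as developed in [5, 8], and the comparison of distances along a product is as in [14, 19]. Proposition 2.2 is a variant of the argument behind Šmulian's differentiability criterion [20]. Our contribution is its use in this setting.

Section 2 contains the facts we need about functions and mappings. The algorithms and the main result (Theorem 3.1) are in Section 3. Section 4 treats convex feasibility, and Section 5 exhibits a function which is covered by our theorem but not by [19, Theorem 3.1].

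## 2. Preliminaries

We write $\langle\xi,x\rangle$ for the pairing of $\xi\in X^*$ with $x\in X$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

### 2.1. Properties of Functions

Let $f:X\to\mathbb R$ be convex and Fréchet differentiable. Its *Bregman distance* is

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0.$$

The function $D_f(\cdot,x)$ is convex and continuous, hence weakly lower semicontinuous. Expanding the definition gives the *three point identity* [7]

$$D_f(z,x)-D_f(z,y)=D_f(y,x)+\langle\nabla f(x)-\nabla f(y),y-z\rangle.\tag{2.1}$$

In particular, the left-hand side is a continuous affine function of $z$.

Throughout Section 2 we assume that the following two conditions hold for every nonempty bounded set $E\subset X$.

**(F)** $D_f(x+h,x)/\|h\|\to0$ as $h\to0$, uniformly for $x\in E$.

**(T)** $v_f(E,t):=\inf\{D_f(y,x):x\in E,\ \|y-x\|=t\}>0$ for every $t>0$.

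These are the definitions of *uniform Fréchet differentiability* and *total convexity* on bounded sets. We begin with the standard consequences of (T).

**Proposition 2.1** (cf. [6, Chapters 1 and 2]). *Let $x\in X$.*

(i) *$D_f(y,x)>0$ for $y\ne x$, and $D_f(y,x)\to\infty$ as $\|y\|\to\infty$.*

(ii) *If $\{a_n\}$ is bounded and $D_f(b_n,a_n)\to0$, then $b_n-a_n\to0$.*

(iii) *On a nonempty closed convex set $K$, the function $D_f(\cdot,x)$ has a unique minimizer $p=\operatorname{proj}^f_K(x)$, called the Bregman projection. It satisfies $\langle\nabla f(x)-\nabla f(p),z-p\rangle\le0$ for all $z\in K$.*

*Proof.* Since $D_f(\cdot,a)$ is convex and vanishes at $a$,

$$D_f(b,a)\ge\frac{\|b-a\|}{t}\,v_f(E,t)\qquad\text{whenever }a\in E\text{ and }\|b-a\|\ge t>0.$$

This gives (i) and (ii). In (iii), a minimizer $p$ exists by (i), reflexivity and weak lower semicontinuity, and the inequality is its first-order optimality condition. By (2.1), that inequality reads $D_f(z,x)\ge D_f(p,x)+D_f(z,p)$, so $p$ is unique by (i). $\square$

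The next result is the key to the proof, and the only place where the uniformity in (F) is used. The sequence $\{b_n\}$ is not assumed to be bounded.

**Proposition 2.2.** *Let $\{a_n\}$, $\{b_n\}$ and $\{c_n\}$ be sequences in $X$. Suppose that $\{a_n\}$ is bounded, $c_n-a_n\to0$ and $D_f(c_n,b_n)\le D_f(c_n,a_n)$ for all $n$. Then*

$$\limsup_{n\to\infty}\big(D_f(z,a_n)-D_f(z,b_n)\big)\le0\qquad\text{for every }z\in X.$$

*Proof.* The function $h_n:=D_f(\cdot,a_n)-D_f(\cdot,b_n)$ is affine, and $h_n(c_n)\ge0$. Put

$$t_n:=\|c_n-a_n\|+2^{-n},\qquad z_n:=(1-t_n)c_n+t_nz.$$

Then $t_n\to0$ and $\|z_n-a_n\|\le t_n(1+\|z-c_n\|)=O(t_n)$. As soon as $t_n\le1$,

$$t_nh_n(z)\le(1-t_n)h_n(c_n)+t_nh_n(z)=h_n(z_n)\le D_f(z_n,a_n).$$

The right-hand side is $o(t_n)$ by (F). Divide by $t_n$. $\square$

### 2.2. Properties of Mappings

A mapping $A:X\to2^{X^*}$ is *monotone* if $\langle\xi-\eta,y-z\rangle\ge0$ whenever $\xi\in Ay$ and $\eta\in Az$. It is *maximal monotone* if, in addition, its graph has no proper monotone extension. In that case

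$$0^*\in Ap\iff\langle\eta,p-z\rangle\le0\ \text{ for all }z\in X\text{ and }\eta\in Az,\tag{2.2}$$

so $A^{-1}(0^*)$ is closed and convex. We use the following theorems of Rockafellar, valid in every reflexive space.

**(R1)** The subdifferential of a proper lower semicontinuous convex function is maximal monotone [16].

**(R2)** The sum of two maximal monotone mappings, one of which has nonempty values at every point, is maximal monotone [17, Theorem 1].

**(R3)** A maximal monotone mapping $T$ has a zero if there are $u\in X$ and $r>0$ such that $\langle\xi,y-u\rangle\ge0$ whenever $\xi\in Ty$ and $\|y-u\|>r$ ([17, Proposition 2], after a translation).

For $\lambda>0$, the *resolvent* of $\lambda A$ is $\operatorname{Res}^f_{\lambda A}:=(\nabla f+\lambda A)^{-1}\circ\nabla f$.

**Proposition 2.3** (cf. [2, Section 3]). *Let $A$ be a maximal monotone mapping which has a zero, and let $\lambda>0$ and $x\in X$. Then $\operatorname{Res}^f_{\lambda A}(x)$ consists of exactly one point $y$, and*

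$$D_f(y,x)+\lambda\langle\eta,y-z\rangle\le D_f(z,x)-D_f(z,y)\qquad\text{whenever }\eta\in Az.\tag{2.3}$$

*Proof.* The set $\operatorname{Res}^f_{\lambda A}(x)$ is the zero set of $T:=\lambda A+\nabla f-\nabla f(x)$, which is maximal monotone by (R1) and (R2). Let $0^*\in Au$. For $\xi\in Ty$, the monotonicity of $A$ and (2.1) give

$$\langle\xi,y-u\rangle\ge\langle\nabla f(y)-\nabla f(x),y-u\rangle\ge D_f(y,x)-D_f(u,x).$$

Hence $T$ has a zero $y$, by Proposition 2.1(i) and (R3). If $y'$ is also a zero, the monotonicity of $A$ gives

$$0\ge\langle\nabla f(y)-\nabla f(y'),y-y'\rangle=D_f(y,y')+D_f(y',y),$$

so $y'=y$. Finally, since $\nabla f(x)-\nabla f(y)\in\lambda Ay$, the last term of (2.1) is at least $\lambda\langle\eta,y-z\rangle$. This is (2.3). $\square$

## 3. Products of Resolvents

We now describe Algorithms (3.5) and (3.6) of [19]. The first extends the methods of [4, 15], and the second is a shrinking projection method in the sense of [22].

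Fix a starting point $x_0\in X$, errors $e_n\in X$ and parameters $\lambda_n^i>0$. Given $x_n$, put

$$\begin{cases}
w_n^0=x_n+e_n,\\
w_n^i=\operatorname{Res}^f_{\lambda_n^iA_i}(w_n^{i-1}),\quad i=1,\dots,N,\\
y_n=w_n^N,\\
C_n=\{z\in X:D_f(z,y_n)\le D_f(z,w_n^0)\},\\
Q_n=\{z\in X:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\}.
\end{cases}$$

The first algorithm continues with

$$x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0).\tag{3.1}$$

The second starts from $H_0=X$ and continues with

$$H_{n+1}=C_n\cap H_n,\qquad x_{n+1}=\operatorname{proj}^f_{H_{n+1}}(x_0).\tag{3.2}$$

**Theorem 3.1.** *Suppose that $X$ is a real reflexive Banach space, that $A_1,\dots,A_N:X\to2^{X^*}$ are maximal monotone, and that $Z:=\bigcap_{i=1}^NA_i^{-1}(0^*)$ is nonempty. Suppose that the convex function $f:X\to\mathbb R$ is uniformly Fréchet differentiable and totally convex on bounded sets. Then Algorithms (3.1) and (3.2) are well defined for every $x_0\in X$. If, moreover,*

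$$e_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\lambda_n^i>0\quad(i=1,\dots,N),\tag{3.3}$$

*then, for either algorithm, $x_n\to\operatorname{proj}^f_Z(x_0)$ in norm.*

This contains [19, Theorem 3.1]. That theorem assumes in addition that $f$ is Legendre and bounded on bounded sets, and that $\nabla f^*$ is bounded on bounded subsets of $\operatorname{int}\operatorname{dom}f^*$.

The proof consists of three lemmata. Each applies to both algorithms, with $X$, $A_i$ and $f$ as in the theorem.

**Lemma 3.1.** *The sequence $\{x_n\}$ is well defined, and for every $n$,*

$$\sum_{i=1}^ND_f(w_n^i,w_n^{i-1})\le D_f(u,w_n^0)-D_f(u,y_n)\qquad\text{for }u\in Z,\tag{3.4}$$

$$0\le D_f(z,x_n)\le D_f(z,x_0)-D_f(x_n,x_0)\qquad\text{for }z\in Z\cup\{x_{n+1}\}.\tag{3.5}$$

*Proof.* Let $G_n:=Q_n$ for (3.1) and $G_n:=H_n$ for (3.2), so that both algorithms project $x_0$ onto $C_n\cap G_n$. We show by induction that $x_n$ is defined, that $G_n$ is closed and convex, and that

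$$Z\subset G_n\subset Q_n.$$

For $n=0$ we have $G_0=Q_0=X$. Assume the claim for $n$. The points $w_n^i$ exist by Proposition 2.3, and adding the $N$ inequalities (2.3) with $z=u$ and $\eta=0^*$ gives (3.4). Thus the set $C_n\cap G_n$, which is closed and convex by (2.1), contains $Z$. By Proposition 2.1(iii), $x_{n+1}$ exists and $C_n\cap G_n\subset Q_{n+1}$. Since $G_{n+1}$ is one of these last two sets, the claim holds for $n+1$.

By (2.1), the second inequality in (3.5) says exactly that $z\in Q_n$. It holds because $Z\cup\{x_{n+1}\}\subset G_n$. $\square$

**Lemma 3.2.** *Assume (3.3). Then $\{x_n\}$ is bounded, $D_f(x_n,x_0)$ converges to a number $\ell\le\inf_{u\in Z}D_f(u,x_0)$, and $w_n^i-x_n\to0$ for $i=0,\dots,N$.*

*Proof.* Taking $z=u\in Z$ in (3.5) gives $D_f(x_n,x_0)\le D_f(u,x_0)$, so $\{x_n\}$ is bounded by Proposition 2.1(i). Taking $z=x_{n+1}$ shows that $D_f(x_n,x_0)$ is nondecreasing. It therefore has a limit $\ell$ as claimed, and then $D_f(x_{n+1},x_n)\to0$. By Proposition 2.1(ii) and $e_n\to0$, we obtain $x_{n+1}-w_n^0\to0$.

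Since $x_{n+1}\in C_n$, Proposition 2.2 applies to $(a_n,b_n,c_n)=(w_n^0,y_n,x_{n+1})$. The right-hand side of (3.4) thus has nonpositive upper limit, and so

$$D_f(w_n^i,w_n^{i-1})\to0,\qquad i=1,\dots,N.$$

Now $w_n^0-x_n=e_n\to0$. If $w_n^{i-1}-x_n\to0$, then $\{w_n^{i-1}\}$ is bounded, and Proposition 2.1(ii) gives $w_n^i-x_n\to0$. $\square$

**Lemma 3.3.** *Assume (3.3). Then $x_n\to\operatorname{proj}^f_Z(x_0)$.*

*Proof.* By Lemma 3.2 and reflexivity, there is a subsequence $x_{n_k}\rightharpoonup p$, and then $w_{n_k}^i\rightharpoonup p$ for each $i$. Fix $i\in\{1,\dots,N\}$, $z\in X$ and $\eta\in A_iz$. By (2.3) and Proposition 2.2, applied to $(a_n,b_n,c_n)=(w_n^{i-1},w_n^i,w_n^i)$,

$$\limsup_{n\to\infty}\lambda_n^i\langle\eta,w_n^i-z\rangle\le\limsup_{n\to\infty}\big(D_f(z,w_n^{i-1})-D_f(z,w_n^i)\big)\le0.$$

As $\liminf_n\lambda_n^i>0$, this forces $\langle\eta,p-z\rangle\le0$. Hence $p\in Z$ by (2.2).

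Weak lower semicontinuity gives $D_f(p,x_0)\le\ell\le\inf_{u\in Z}D_f(u,x_0)$, so $p=\operatorname{proj}^f_Z(x_0)$. Finally, (3.5) with $z=p$ yields, for the whole sequence,

$$D_f(p,x_n)\le\ell-D_f(x_n,x_0)\to0.$$

Therefore $x_n\to p$ by Proposition 2.1(ii). This proves the lemma and Theorem 3.1. $\square$

## 4. Convex Feasibility Problems

The feasibility result [19, Theorem 5.1] is stated without the hypothesis on $\nabla f^*$, so it is not formally a special case of [19, Theorem 3.1]. It does follow from Theorem 3.1 above.

**Theorem 4.1.** *Let $X$ and $f$ be as in Theorem 3.1, and let $K_1,\dots,K_N\subset X$ be closed convex sets whose intersection $K$ is nonempty. Run (3.1) or (3.2) from any $x_0\in X$ with $w_n^i=\operatorname{proj}^f_{K_i}(w_n^{i-1})$. Then $\{x_n\}$ is well defined, and if $e_n\to0$, then $x_n\to\operatorname{proj}^f_K(x_0)$.*

*Proof.* Let $A_i$ be the normal cone mapping of $K_i$, that is, the subdifferential of its indicator function. It is maximal monotone by (R1), and its zero set is $K_i$. Propositions 2.1(iii) and 2.3 show that $\operatorname{Res}^f_{A_i}=\operatorname{proj}^f_{K_i}$. Apply Theorem 3.1 with $\lambda_n^i=1$. $\square$

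## 5. A Particular Case

Removing the hypothesis on $\nabla f^*$ enlarges the class of admissible functions. Let $X\ne\{0\}$ be a Hilbert space and let $f(x)=\sqrt{1+\|x\|^2}$. Then

$$f''(x)(h,h)=\frac{\|h\|^2}{f(x)}-\frac{\langle x,h\rangle^2}{f(x)^3}$$

lies between $\|h\|^2/f(x)^3$ and $\|h\|^2$. For $\|x\|,\|y\|\le r$, Taylor's formula therefore gives

$$\frac{\|y-x\|^2}{2(1+r^2)^{3/2}}\le D_f(y,x)\le\frac{\|y-x\|^2}{2}.$$

Thus (F) and (T) hold, and $f$ is admissible in Theorem 3.1.

On the other hand, $\operatorname{int}\operatorname{dom}f^*$ is the open unit ball, and $\nabla f^*(\xi)=\xi/\sqrt{1-\|\xi\|^2}$ is unbounded on it. Moreover, $D_f(0,y)=1-1/f(y)<1$ for all $y$. For this function, boundedness of $D_f(u,y_n)$ does not by itself imply boundedness of $y_n$, which is the implication used in [19, Lemma 3.3].
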